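# McDiarmid's inequality for the local means of a rectangular partition

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how far a partition into boxes can move the local means of a bounded function of independent inputs. We show that the local means satisfy McDiarmid's exponential inequality, with its sharp constant, when each box is charged only for the inputs that it constrains (Theorem 3.1). The partition need not come from a tree. We also show that the variance explained by $2^k$ boxes is at most one quarter of the sum of the $k$ largest squared subdiameters (Theorem 3.3). There are two consequences for certification. First, partitioning can worsen a global McDiarmid bound $p_0$, but never beyond $\sqrt{p_0}$, which is sharp up to a factor of $\sqrt2$ (Section 4). Second, if all $n$ subdiameters are $O(n^{-1/2})$ and the response has a limit law with a positive continuous density near the failure threshold, then a sufficiently accurate partitioned bound needs exponentially many boxes (Section 5).

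## 1. INTRODUCTION

Sullivan, Topcu, McKerns and Owhadi [1], building on [2], bound the failure probability $\mu[f\le\theta]$ of a response $f$ by cutting the input space into boxes and applying McDiarmid's inequality [3] in each box. Their bound uses two kinds of local data, diameters and means. The analysis in [1] follows the diameters: when they shrink, the bound converges. This paper concerns the means. *How far can a rectangular partition move the local means $\mathbb E[f|A]$ away from $\mathbb E[f]$?*

Suppose that each of $n$ inputs can change $f$ by at most 1, and that each box constrains at most $k$ inputs. A single box can shift the mean by an amount of order $k$. McDiarmid's inequality says that a typical box shifts it by $O(\sqrt n)$. We show that a typical box shifts it by only $O(\sqrt k)$, with exactly the tail bound that McDiarmid's inequality gives for a function of $k$ inputs. With $N$ boxes, however many inputs they constrain, the typical shift is $O(\sqrt{\log N})$.

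For partitions made by recursive cutting, such as those of the CORPUS algorithm of [1], the bound in terms of $k$ follows by stopping the Azuma–Hoeffding supermartingale. However, the optimal partitions sought in [1, Section 6.3] need not be trees. A general partition supplies no order in which to reveal the inputs, and optional sampling can fail for supermartingales indexed by partially ordered sets [4].

The closest earlier results that we know of for general partitions treat special responses. Additive responses can be handled by tilting the product measure, and O'Donnell and Servedio [5] used a second-moment bound for linear functions on subcube partitions; see also [6]. The Schramm–Steif argument [7], which applies to general stopping sets [8], bounds a second moment for one homogeneous component at a time. Tan, Agarwal and Yu [9] proved approximation lower bounds over rectangular partitions for additive models. Refinements of McDiarmid's inequality itself, such as [10, 11], concern $f$ rather than its local means.

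Our inequalities hold for every bounded response, every product measure and every rectangular partition. The proof of the main one adapts Marton's coupling method [12]. The new step changes the law of an input, on the boxes that leave it free, to match its law on the boxes that constrain it.

## 2. NOTATION AND BACKGROUND

Let $\mathscr X=\mathscr X_1\times\dots\times\mathscr X_n$ carry a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_n$, and let $f:\mathscr X\to\mathbb R$ be bounded and measurable. A *box* is a product $A=A_1\times\dots\times A_n$ of measurable sets. It *constrains* the inputs in
$$S(A):=\{j \mid \mu_j(A_j)<1\}.$$
A *rectangular partition* $\mathscr A$ is a finite or countable partition of $\mathscr X$ into boxes. Null boxes are omitted from sums, and $\log$ is the natural logarithm.

The *subdiameter* $\mathscr D_j[f|A]$ is the supremum of $|f(x)-f(y)|$ over $x,y\in A$ that differ only in coordinate $j$. Set $\mathscr D[f|A]^2:=\sum_j\mathscr D_j[f|A]^2$, and abbreviate
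$$D_j:=\mathscr D_j[f|\mathscr X],\qquad D:=\mathscr D[f|\mathscr X],\qquad D_{\max}:=\max_jD_j .$$

**Theorem 2.1 (McDiarmid [3]; Pinelis [10]).** *For $\lambda\in\mathbb R$ and $r>0$,*
$$\mathbb E\big[e^{\lambda(f-\mathbb E[f])}\big]\le e^{\lambda^2D^2/8},\tag{1}$$
$$\mu[f\le\mathbb E[f]-r]\le\min\{1,\ 1.14\,D/r\}\;e^{-2r^2/D^2}.\tag{2}$$

The factor $1.14\,D/r$ comes from [10, Theorem 4.2]. That theorem bounds the left side of (2) by $5!(e/5)^5\,\overline\Phi(2r/D)$, where $\overline\Phi(z)\le e^{-z^2/2}/(z\sqrt{2\pi})$ is the standard normal tail. Both inequalities apply within any box, since $\mu(\cdot|A)$ is a product measure. In exponents, $0/0=0$ and $t/0=+\infty$ for $t>0$.

For a failure threshold $\theta$, put
$$\beta(A):=\exp\Big(-\frac{2(\mathbb E[f|A]-\theta)_+^2}{\mathscr D[f|A]^2}\Big)=\inf_{\lambda\ge0}\exp\Big(-\lambda(\mathbb E[f|A]-\theta)+\frac{\lambda^2}{8}\mathscr D[f|A]^2\Big).\tag{3}$$
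The global McDiarmid bound is $p_0:=\beta(\mathscr X)$. The two partitioned bounds of [1] are
$$\overline{\mu_{\mathscr A}}[f\le\theta]:=\sum_{A\in\mathscr A}\mu(A)\beta(A),\qquad \widetilde{\mu_{\mathscr A}}[f\le\theta]:=\sum_{A\in\mathscr A,\ \inf_Af\le\theta}\mu(A)\beta(A).$$
They satisfy $\mu[f\le\theta]\le\widetilde{\mu_{\mathscr A}}[f\le\theta]\le\overline{\mu_{\mathscr A}}[f\le\theta]$.

On $[0,1]^n$, one iteration of CORPUS bisects each box with $\inf_Af\le\theta<\sup_Af$ across a coordinate that maximizes $\mathscr D_j[f|A]$, and leaves the other boxes alone. We always start it from $\{\mathscr X\}$.

## 3. CONCENTRATION OF LOCAL MEANS

The following theorem is the main result. Proofs are collected in the Appendix.

**Theorem 3.1 (McDiarmid's inequality for local means).** *Let $\mathscr A$ be a finite or countable family of pairwise-disjoint boxes. For every $\lambda\in\mathbb R$,*
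$$\sum_{A\in\mathscr A}\mu(A)\exp\Big(\lambda(\mathbb E[f|A]-\mathbb E[f])-\frac{\lambda^2}{8}\sum_{j\in S(A)}D_j^2\Big)\le1\tag{4}$$
*and*
$$\sum_{A\in\mathscr A}\mu(A)\exp\Big(\lambda(\mathbb E[f|A]-\mathbb E[f])-4\lambda^2\sum_{j=1}^n(1-\mu_j(A_j))D_j^2\Big)\le1.\tag{5}$$

The boxes need not cover $\mathscr X$. A single fair bit shows that the constant $1/8$ in (4) cannot be lowered. If $\sum_{j\in S(A)}D_j^2\le V$ for every box, then (4) and Markov's inequality show that, for $r>0$, the boxes with $\mathbb E[f|A]\ge\mathbb E[f]+r$ have total mass at most $e^{-2r^2/V}$.

Inequality (5) has a worse constant, but it charges little for an input that is barely constrained. It therefore gives a bound in terms of the number of boxes alone.

**Corollary 3.2 (disjoint unions of boxes).** *If $B$ is a union of at most $N$ pairwise-disjoint boxes and $\mu(B)>0$, then*
$$\big|\mathbb E[f|B]-\mathbb E[f]\big|\le4D_{\max}\sqrt{\log\frac1{\mu(B)}\,\log\frac N{\mu(B)}}.\tag{6}$$

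For an arbitrary event $B$, (1) gives the bound $D_{\max}\sqrt{(n/2)\log(1/\mu(B))}$. Thus, up to a constant, (6) replaces the dimension by $\log(N/\mu(B))$.

For second moments we obtain the sharp constant. Let $A(x)$ be the box of a partition $\mathscr A$ that contains $x$, and define the *explained variance*
$$V(\mathscr A,f):=\sum_{A\in\mathscr A}\mu(A)(\mathbb E[f|A]-\mathbb E[f])^2 .$$
Let $X$ have law $\mu$, and let $X^{(j)}$ be $X$ with coordinate $j$ independently resampled.

**Theorem 3.3 (explained variance).** *For every rectangular partition $\mathscr A$,*
$$V(\mathscr A,f)\le\frac12\sum_{j=1}^n\mathbb E\Big[(f(X)-f(X^{(j)}))^2\,\mathbf 1\{A(X)\ne A(X^{(j)})\}\Big].\tag{7}$$
*Consequently, $V(\mathscr A,f)\le\frac14D_{\max}^2\log_2\#\mathscr A$. If $D_1\ge\dots\ge D_n$ and $\#\mathscr A\le2^k$ for an integer $k\le n$, then*
$$V(\mathscr A,f)\le\tfrac14(D_1^2+\dots+D_k^2).\tag{8}$$

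Inequality (7) is the Efron–Stein inequality [13, 14] with only those resamplings counted that leave the current box. Equality holds in (8) when $f=\sum_jD_jx_j$, the inputs are fair bits, and the boxes fix the first $k$ inputs.

**Example 3.4 (optional stopping is not enough).** Give $\{0,1\}^3$ the uniform measure, and consider the standard non-tree partition into $000$, $111$, $01{*}$, $1{*}0$ and ${*}01$ (see [6]). For a subcube $C$, let $Z(C)$ be the largest fraction of $C$ that a bisection tree rooted at $C$ can place in leaves belonging to this partition.

Then $Z$ is a supermartingale along every tree, and $Z=1$ on all five boxes. Yet $Z(\mathscr X)\le3/4$, because any first cut destroys a box of mass $1/4$. So (4) does not follow merely from the supermartingale property.

**Example 3.5 (disjointness is needed).** Take the tribes event of Ben-Or and Linial [15]: there are $N=2^w$ groups of $w$ fair bits, and $B$ is the event that some group consists of ones. This is a union of $N$ overlapping boxes, and $\mu(B)\to1-1/e$. If $f$ is the sum of the bits, then
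$$\mathbb E[f]-\mathbb E[f|B^c]=\frac w2\cdot\frac{2^w}{2^w-1}.$$
Hence $\mathbb E[f|B]-\mathbb E[f]$ has order $\log N$, not $\sqrt{\log N}$.

## 4. HOW MUCH PARTITIONING CAN LOSE

One might expect that partitioning always improves on $p_0$; a remark in [1, Section 5] suggests this. It does not, but (4) limits the loss.

**Theorem 4.1 (square-root law).** *Let $\mathscr A$ be a rectangular partition, and let $R^2:=\sup_{A\in\mathscr A}\sum_{j\in S(A)}\mathscr D_j[f|A]^2$. Then*
$$\overline{\mu_{\mathscr A}}[f\le\theta]\le\exp\Big(-\frac{2(\mathbb E[f]-\theta)_+^2}{D^2+R^2}\Big)\le\sqrt{p_0}.\tag{9}$$
*If every $\mathscr X_j$ has at most two points, then passing from a rectangular partition to a finer one never increases $\overline{\mu_{\mathscr A}}[f\le\theta]$.*

**Example 4.2 (CORPUS attains the square root).** Let $\mu$ be uniform on $[0,1]^n$, with $n$ large, and let $\eta=1/n$. Let $g$ be the continuous piecewise-affine function with the following nodes.

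| $t$ | $0$ | $\eta$ | $\frac12-\eta$ | $\frac12+\eta$ | $1-\eta$ | $1$ |
|---|---|---|---|---|---|---|
| $g(t)$ | $1-\eta$ | $0$ | $0$ | $1$ | $1$ | $\eta$ |

Fix $z>0$, and set $f(x)=\sum_jg(x_j)$ and $\theta=(n-z\sqrt n)/2$. Then $\mathbb E[f]=n/2$, $D^2=n$ and $p_0=e^{-z^2/2}$.

The oscillation of $g$ is $1$ on $[0,1]$ and $1-\eta$ on each half, so CORPUS prefers a coordinate that it has not yet cut. Each product of half-intervals has $\inf f\le1\le\theta<n-1\le\sup f$. After $n$ iterations, the partition therefore consists of all $2^n$ such products, and the two partitioned bounds coincide.

The means of $g$ on the two halves are $a$ and $1-a$, where $a=\eta(\frac32-\eta)$. With independent fair signs $\varepsilon_j$ and a standard normal variable $G$, the central limit theorem gives
$$\widetilde{\mu_{\mathscr A}}[f\le\theta]=\mathbb E\exp\Big(-\frac{(z+(1-2a)n^{-1/2}\sum_j\varepsilon_j)_+^2}{2(1-\eta)^2}\Big)\longrightarrow\mathbb E\,e^{-(z+G)_+^2/2}.$$
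The limit exceeds $\mathbb E\,e^{-(z+G)^2/2}=\sqrt{p_0/2}$. Thus (9) is sharp up to a factor of $\sqrt2$ for every $p_0\in(0,1)$. For instance, CORPUS can turn a global bound of $10^{-6}$ into one above $7\times10^{-4}$ before it converges.

## 5. HOW MANY BOXES ARE NEEDED

A partitioned bound is accurate only if it separates failure from success, and Section 3 limits how well a few boxes can do this. The next two theorems apply to each individual response and to all rectangular partitions. They are stated for the smaller bound $\widetilde{\mu_{\mathscr A}}$, so they also hold for $\overline{\mu_{\mathscr A}}$.

**Theorem 5.1 (rare failure).** *Suppose that $M:=\mathbb E[f]-\theta>0$ and $p:=\mu[f\le\theta]>0$. If a rectangular partition $\mathscr A$ has $N$ boxes and*
$$\log\frac{2N}{p}<\frac{M^2}{64D_{\max}^2\log(2/p)},\tag{10}$$
*then*
$$\widetilde{\mu_{\mathscr A}}[f\le\theta]\ge\frac{M}{5D}\,p .$$

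To interpret this, suppose that no input dominates, in the sense that $D_{\max}^2\le aD^2/n$. Suppose also that McDiarmid's exponent has the right order, in the sense that $\log(2/p)\le bM^2/D^2$. Then every partition with fewer than $\frac p2e^{n/(64ab)}$ boxes overestimates $p$ by a factor of at least $\frac15\sqrt{\log(2/p)/b}$. For sums of fair bits in the central limit regime, the trivial partition already has an overestimate of this order.

**Theorem 5.2 (absolute error).** *Let $s:=\mathbb E[(\theta-f)_+]$ and $0<r<s$. For every rectangular partition $\mathscr A$ with $N$ boxes,*
$$\widetilde{\mu_{\mathscr A}}[f\le\theta]\ge\mu[f\le\theta+r]-\frac{D_{\max}^2\log_2N}{4(s-r)^2}.\tag{11}$$

For Lipschitz responses, CORPUS gives an upper bound of the same form.

**Proposition 5.3.** *Let $\mathscr X=[0,1]^n$, and suppose that*
$$|f(x)-f(y)|\le\frac L{\sqrt n}\sum_j|x_j-y_j|.\tag{12}$$
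*For $\ell\in\mathbb N$, the partition produced by $\ell n$ iterations of CORPUS has at most $2^{\ell n}$ boxes and satisfies, for every $r>0$,*
$$\widetilde{\mu_{\mathscr A}}[f\le\theta]\le\mu[f\le\theta+r]+\exp\Big(-\frac{4^\ell r^2}{2L^2}\Big).\tag{13}$$

**Corollary 5.4 (exponential complexity).** *Let $f_n:[0,1]^n\to\mathbb R$ satisfy (12) with a fixed $L$. Suppose that their laws, under product measures, converge weakly to a law with a positive continuous density near $\theta$. For each sufficiently small fixed $\varepsilon>0$, the least number of boxes for which*
$$\widetilde{\mu_{\mathscr A}}[f_n\le\theta]\le\mu[f_n\le\theta]+\varepsilon$$
*is $2^{\Theta(n)}$, and CORPUS reaches this accuracy with $2^{O(n)}$ boxes. The lower bound needs only $D_{\max}\le L/\sqrt n$ in place of (12).*

## 6. OUTLOOK

### 6.1. Constants and dependence

We have not optimized the constant 4 in (5), which determines the constant 64 in (10). Independence is used in every induction in the Appendix. We do not know whether Theorem 3.1 has an analogue for weakly dependent inputs.

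### 6.2. Very rare failure

Some restriction such as (10) is necessary. If $f$ is a sum of $n$ fair bits and $\theta=0$, then partitioning by the position of the first nonzero bit gives $\widetilde{\mu_{\mathscr A}}[f\le0]=2^{-n}$ exactly, with $n+1$ boxes. It would be interesting to locate the transition between this behavior and that of Theorem 5.1.

## 7. CONCLUSIONS

For independent inputs, the local means of any rectangular partition obey the same exponential inequality as those of a tree. This determines the worst-case loss from partitioning up to a factor of $\sqrt2$. It also shows that, for the responses of Corollary 5.4, the exponential cost of CORPUS is shared by every choice of boxes.

## APPENDIX A: PROOFS

Write $A=A'\times A_n$, $\mu=\mu'\otimes\mu_n$ and $f_t=f(\cdot,t)$. For $n=0$, the space $\mathscr X$ is a single point and each statement proved by induction below is trivial.

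### Proof of Theorem 3.1

*Reduction to finite spaces.* Replacing $f$ by $\lambda f$, assume that $\lambda=1$. By monotone convergence, assume that $\mathscr A$ is finite. The $j$th sides of its boxes cut $\mathscr X_j$ into finitely many atoms. Discard the null atoms, regard the others as points, and replace $f$ by its average on each product of atoms.

This preserves $\mathbb E[f]$, $\mathbb E[f|A]$ and $\mu_j(A_j)$. It does not increase the subdiameters, because $\mu$ is a product measure. So assume that each $\mathscr X_j$ is finite and each $\mu_j$ has full support. In the inductions, the $D_j$ denote fixed upper bounds for the subdiameters.

*Proof of (4).* Split each $A$ by fixing the values of all coordinates in $S(A)$. The pieces constrain the same inputs as $A$, and by Jensen's inequality the left side of (4) does not decrease. We may therefore assume that, in each box, the coordinates in $S(A)$ are *pinned* to one value and the others are *free*.

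We claim that, for every probability vector $(w_A)_{A\in\mathscr A}$,
$$\sum_Aw_A(\mathbb E[f|A]-\mathbb E[f])\le\sum_Aw_A\log\frac{w_A}{\mu(A)}+\frac18\sum_Aw_A\sum_{j\in S(A)}D_j^2.\tag{A1}$$
If $w_A$ is proportional to the summand in (4), then (A1) says exactly that the logarithm of the sum in (4) is at most zero. So it suffices to prove (A1), which we do by induction on $n$. Discard boxes of weight zero.

Let $q$ be the total weight of the boxes in which coordinate $n$ is pinned. Define a probability measure $\rho$ on $\mathscr X_n$ by letting $q\rho(t)$ be the weight of those pinned at $t$. If $q=0$, take $\rho=\mu_n$.

For each $t$ with $\rho(t)>0$, the boxes $A'$ with $t\in A_n$ are pairwise disjoint. Give them the weights
$$w_A^t:=\begin{cases}w_A,&\text{if coordinate $n$ is free in }A,\\ w_A/\rho(t),&\text{if it is pinned at }t,\end{cases}$$
and put $w_A^t=0$ for the other boxes. Then
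$$\sum_Aw_A^t=(1-q)+q=1,\qquad\sum_t\rho(t)w_A^t=w_A.$$

Couple $T\sim\rho$ and $U\sim\mu_n$ so that $\tau:=\mathbb P[T\ne U]$ is their total variation distance. Define
$$g_t:=\sum_u\mathbb P[U=u\,|\,T=t]\,f_u .$$
The subdiameters of $g_t$ are at most $D_1,\dots,D_{n-1}$, and
$$\sum_t\rho(t)g_t=\sum_u\mu_n(u)f_u,\qquad|g_t-f_t|\le D_n\,\mathbb P[U\ne T\,|\,T=t].\tag{A2}$$
Apply the induction hypothesis to $g_t$ and $w^t$, and average over $t\sim\rho$. We compute the three terms of the resulting inequality.

For the left side, the identity in (A2) gives $\sum_t\rho(t)\mathbb E[g_t]=\mathbb E[f]$. It also gives $\sum_t\rho(t)\mathbb E[g_t|A']=\mathbb E[f|A]$ whenever coordinate $n$ is free in $A$. For a box pinned at $t$, the inequality in (A2) gives
$$\mathbb E[g_t|A']\ge\mathbb E[f|A]-D_n\mathbb P[U\ne T\,|\,T=t].$$
Hence the averaged left side is at least
$$\sum_Aw_A(\mathbb E[f|A]-\mathbb E[f])-qD_n\tau .$$

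For the logarithmic term, note that $\mu'(A')=\mu(A)$ for a free box, while $\mu'(A')=\mu(A)/\mu_n(t)$ for a box pinned at $t$. The averaged term is therefore
$$\sum_Aw_A\log\frac{w_A}{\mu(A)}-qK,\qquad K:=\sum_t\rho(t)\log\frac{\rho(t)}{\mu_n(t)}.$$

The averaged last term is the last term of (A1) minus $qD_n^2/8$. So (A1) follows if $D_n\tau-K\le D_n^2/8$. This holds by Pinsker's inequality, $K\ge2\tau^2$.

*Proof of (5).* We construct, by induction on $n$, a probability measure $\nu$ such that every nonempty box satisfies
$$\nu(A)\ge\mu(A)\exp\big(\mathbb E[f|A]-\mathbb E[f]-c(A)\big),\qquad c(A):=4\sum_j(1-\mu_j(A_j))D_j^2.\tag{A3}$$
Summing (A3) over disjoint boxes then gives (5).

Let $\nu_u$ be the measure that the induction hypothesis provides for $f_u$. Put $b(u)=\mathbb E[f_u]$ and $\gamma=D_n$, so that $b$ has oscillation at most $\gamma$. Define a probability measure $\pi$ on $\mathscr X_n^2$ with first marginal $\mu_n$ as follows. For $u\neq t$, set
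$$\pi(u,t):=\begin{cases}0,&\gamma\ge1/4,\\ \mu_n(u)\mu_n(t)(b(t)-b(u))_+,&\gamma<1/4,\end{cases}$$
and put the remaining mass, which is nonnegative, on the diagonal. Let
$$\nu:=\sum_{u,t}\pi(u,t)\,\nu_u\otimes\delta_t .$$

Fix $A=A'\times I$, and put $\epsilon=1-\mu_n(I)$. Define
$$\Delta:=\mathbb E[b|I]-\mathbb E[b],\qquad v(u):=\mathbb E[f_u|A']-b(u)-\big(\mathbb E[f|A]-\mathbb E[f]-\Delta\big).$$
Then $|\Delta|\le\gamma\epsilon$. Also $\mathbb E[v|I]=0$ and $v$ has oscillation at most $2\gamma$, so $|v|\le2\gamma$. The induction hypothesis gives
$$\nu(A)\ge\mu'(A')\,e^{\mathbb E[f|A]-\mathbb E[f]-\Delta-c(A')}\,\Sigma,\qquad\Sigma:=\sum_u\sum_{t\in I}\pi(u,t)e^{v(u)}.$$
It remains to show that $\Sigma\ge\mu_n(I)e^y$, where $y:=\Delta-4\gamma^2\epsilon$.

If $\gamma\ge1/4$, then $y\le0$, and $\Sigma\ge\mu_n(I)$ by Jensen's inequality.

If $\gamma<1/4$, use $e^v\ge1+v$, the first marginal of $\pi$, and $\mathbb E[v|I]=0$ to obtain
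$$\Sigma\ge\mu_n(I)+\sum_{t\in I,\ u\notin I}\big[\pi(u,t)(1+v(u))-\pi(t,u)(1+v(t))\big].$$
Over these pairs, the differences $\pi(u,t)-\pi(t,u)=\mu_n(u)\mu_n(t)(b(t)-b(u))$ sum to $\mu_n(I)\Delta$. The quantities $\pi(u,t)+\pi(t,u)$ sum to at most $\gamma\epsilon\mu_n(I)$. Therefore
$$\Sigma\ge\mu_n(I)(1+\Delta-2\gamma^2\epsilon)=\mu_n(I)(1+y+2\gamma^2\epsilon).$$
Finally, $-2\gamma\epsilon\le y\le\gamma\epsilon$. The quantity $e^y-1-y$ is at most $y^2/2$ for $y\le0$ and at most $y^2$ for $0\le y\le1$. In both cases it is at most $2\gamma^2\epsilon$, as required. □

### Proof of Corollary 3.2

Since $\sum_j(1-\mu_j(A_j))\le\log(1/\mu(A))$, inequality (5) and Jensen's inequality with the weights $w_A=\mu(A)/\mu(B)$ give
$$\lambda(\mathbb E[f|B]-\mathbb E[f])\le\log\frac1{\mu(B)}+4\lambda^2D_{\max}^2\sum_Aw_A\log\frac1{\mu(A)}.$$
The entropy of $w$ is at most $\log N$, so the last sum is at most $\log(N/\mu(B))$. Optimizing over $\lambda$ gives (6). □

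### Proof of Theorem 3.3

We prove (7) by induction on $n$. For each $t$, the family $\mathscr A^t:=\{A'\mid t\in A_n\}$ is a rectangular partition in $n-1$ coordinates. Put $u_A(t)=\mathbb E[f_t|A']$ and $b(t)=\mathbb E[f_t]$. Using $V(\mathscr A,f)=\sum_A\mu(A)\mathbb E[f|A]^2-\mathbb E[f]^2$ and $\mathbb E[u_A|A_n]=\mathbb E[f|A]$, we obtain
$$V(\mathscr A,f)=\int V(\mathscr A^t,f_t)\,d\mu_n(t)+\operatorname{Var}(b)-\sum_A\mu(A)\operatorname{Var}(u_A|A_n).\tag{A4}$$

Let $C_{t,t'}$ be the set of $x'$ for which $(x',t)$ and $(x',t')$ lie in different boxes. Its complement is the disjoint union of the $A'$ with $t,t'\in A_n$. Split the integral $b(t)-b(t')=\int(f_t-f_{t'})\,d\mu'$ accordingly. By Jensen's inequality,
$$(b(t)-b(t'))^2\le\sum_{A:\ t,t'\in A_n}\mu'(A')(u_A(t)-u_A(t'))^2+\int_{C_{t,t'}}(f_t-f_{t'})^2\,d\mu'.$$
Integrate against $\frac12\,d\mu_n(t)\,d\mu_n(t')$. The left side becomes $\operatorname{Var}(b)$. The sum becomes
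$$\sum_A\mu'(A')\mu_n(A_n)^2\operatorname{Var}(u_A|A_n),$$
which is at most the sum subtracted in (A4). The last integral becomes the term $j=n$ of (7). The induction hypothesis bounds the integral in (A4) by the terms $j<n$. This proves (7).

Denote the $j$th term of (7), including the factor $\frac12$, by $E_j$. Dropping the indicator gives $E_j\le D_j^2/4$, because a function with oscillation at most $D_j$ has variance at most $D_j^2/4$.

For a second bound, we use the standard inequality
$$1-\sum_iq_i^2\le\tfrac12\sum_iq_i\log_2(1/q_i)\tag{A5}$$
for probability vectors. To verify it, discard zero entries, and put $r_i=\sum_{l\ge i}q_l$ and $c_i=q_i/r_i$. The two sides equal $\sum_i2r_i^2c_i(1-c_i)$ and $\frac12\sum_ir_ih(c_i)$, where $h$ is the binary entropy in bits. So it suffices that $4c(1-c)\le h(c)$. This holds because $1-h((1+x)/2)$ is a power series in $x^2$ with no constant term and with positive coefficients summing to 1, and hence is at most $x^2$.

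Apply (A5) to the partition that $\mathscr A$ induces on each line in direction $j$, and integrate over the lines. This gives
$$\mathbb P[A(X)\ne A(X^{(j)})]\le\tfrac12H_j,\qquad H_j:=\sum_A\mu(A)\log_2\frac1{\mu_j(A_j)}.$$
Thus $E_j\le\frac14D_j^2\min\{1,H_j\}$. Since
$$\sum_jH_j=\sum_A\mu(A)\log_2\frac1{\mu(A)}\le\log_2\#\mathscr A,$$
both remaining assertions follow. □

### Proof of Theorem 4.1

Every box satisfies
$$\mathscr D[f|A]^2+\sum_{j\in S(A)}D_j^2\le D^2+R^2\le2D^2.$$
For $\lambda\ge0$, combine (3) with (4) applied at $-\lambda$ to get
$$\overline{\mu_{\mathscr A}}[f\le\theta]\le\exp\Big(-\lambda(\mathbb E[f]-\theta)+\frac{\lambda^2}8(D^2+R^2)\Big).$$
Optimizing over $\lambda$ proves (9).

If each input has at most two values, then every constrained side is a single point, so $R=0$. Apply (9) within each box $A$ of the coarser partition. The finer boxes inside $A$ then contribute at most $\mu(A)\beta(A)$. □

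### Proof of Theorem 5.1

Let $B$ be the union of the boxes with $\mathbb E[f|A]<\theta+M/2$. If $\mu(B)\ge p/2$, then (6) gives
$$M/2\le4D_{\max}\sqrt{\log(2/p)\log(2N/p)},$$
which contradicts (10). Hence the other boxes contain failure mass at least $p/2$.

On each of those boxes, (2) gives $\mu[f\le\theta|A]\le2.28(D/M)\beta(A)$. A box with $\inf_Af>\theta$ contains no failure mass. Summing gives
$$p/2\le2.28\,(D/M)\,\widetilde{\mu_{\mathscr A}}[f\le\theta].\qquad\square$$

### Proof of Theorem 5.2

Let $g=\max\{\theta-f,-r\}$. Its subdiameters are at most those of $f$, and $\mathbb E[g]\ge s-r$. By Theorem 3.3 and Chebyshev's inequality, the boxes with $\mathbb E[g|A]<0$ have total mass at most the quantity subtracted in (11).

Now let $\mathbb E[g|A]\ge0$. Then $\inf_Af\le\theta$, so $A$ is counted in $\widetilde{\mu_{\mathscr A}}$. For $\lambda\ge0$, the inequality $e^y\ge1+y$ and the positivity of the exponential give
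$$e^{\lambda(\theta-f)}\ge\mathbf 1\{f\le\theta+r\}+\lambda g.$$
By (1) and (3),
$$\beta(A)\ge\inf_{\lambda\ge0}\mathbb E[e^{\lambda(\theta-f)}|A]\ge\mu[f\le\theta+r|A].$$
Summing over these boxes proves (11). □

### Proof of Proposition 5.3

Each iteration at most doubles the number of boxes. A box that CORPUS has stopped cutting contributes its exact failure mass. Any other box $A$ results from $\ell n$ cuts.

Suppose that some subdiameter on such an $A$ exceeds $L2^{-\ell}/\sqrt n$. The same is then true on all its ancestors. By (12), each cut was made across a side longer than $2^{-\ell}$. Each side admits at most $\ell$ such cuts, so every side of $A$ has length $2^{-\ell}$. This contradicts (12). Hence $\mathscr D[f|A]\le L2^{-\ell}$.

Let $\delta$ be the exponential in (13). If $\mathbb E[f|A]\ge\theta+r/2$, then $\beta(A)\le\delta$. Otherwise, (2) applied to $-f$ gives $\mu[f\le\theta+r|A]\ge1-\delta$. In both cases $\beta(A)\le\mu[f\le\theta+r|A]+\delta$, and summing proves (13). □

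### Proof of Corollary 5.4

Let $F$ be the limit law, and let $s_n=\mathbb E[(\theta-f_n)_+]$. Since $F$ has mass below $\theta$, we have $\liminf s_n>0$. Choose $r>0$ such that $2r<\liminf s_n$ and $F$ has a positive continuous density on a neighborhood of $[\theta,\theta+r]$. Put $\varepsilon_0=F((\theta,\theta+r])/3$.

For large $n$ we have $\mu[\theta<f_n\le\theta+r]\ge2\varepsilon_0$. If $\varepsilon\le\varepsilon_0$, then (11) shows that accuracy $\varepsilon$ requires
$$\log_2N\ge4\varepsilon_0r^2n/L^2 .$$

Conversely, choose $r'\in(0,r)$ with $F((\theta,\theta+r'])<\varepsilon/2$. Then choose $\ell$, independently of $n$, so that $\exp(-4^\ell r'^2/(2L^2))\le\varepsilon/2$. For large $n$, Proposition 5.3 gives accuracy $\varepsilon$ with at most $2^{\ell n}$ boxes. □
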